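# The Round Complexity of Bidder Feedback in First-Price Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lahaie, Schaeffer and Zhou (2025) generalized the "minimum-bid-to-win" reported by ad exchanges to combinatorial auctions. Their policies range from VCG feedback, which considers one bidder at a time, to core and bicore feedback, which consider all coalitions. We determine, up to logarithmic factors, how many rounds are needed across this range to bring $n$ bidders who follow the feedback near a bidder-optimal core equilibrium. Fix a small constant accuracy, and let the bidders' maximum values be within a polynomial factor of each other. Under core feedback, the dynamics that those authors simulated need $O(\log n)$ rounds, in every auction and from any initial profit targets. Our main result is that the best feedback built from coalitions of at most $k$ bidders needs $\tilde\Theta(\sqrt{n/k})$ rounds in the worst case. In particular, bidders who learn only from VCG feedback and the auction outcomes need $\Omega(\sqrt n)$ rounds, whatever algorithms they use. If the feedback may instead use polynomially many allocation problems, solved in parallel in each round, the answer is $\tilde\Theta(n^{1/3})$. The lower bounds use several video pods sold together. The matching policies use memory and start from truthful bids, and the parallel one is randomized.

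## 1 Introduction

A first-price auction leaves bidders to work out how far to shade their bids. Ad exchanges help by reporting, after each auction, the lowest bid that would have won. In a video pod auction several ads win together, and it is less clear what to report. Lahaie, Schaeffer and Zhou (2025), henceforth LSZ, characterized the joint discounts and raises that preserve the optimal allocation. Their characterization, the *bicore*, has a constraint for every pair of coalitions. Keeping only the single-bidder constraints gives VCG feedback. Treating discounts and raises separately gives core feedback.

LSZ proposed to judge a policy by the bidding dynamics it induces. In their simulations, with three to five bidders, core and bicore feedback almost always converged to an efficient allocation. VCG feedback was about as fast as core feedback but sometimes cycled. They gave no convergence theorem. They also pointed out that core feedback is expensive to compute, and suggested working with a small subset of the constraints. Does core feedback always converge? And how much time is lost by using something cheaper?

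The following example shows the difficulty. Several ad breaks are sold together. Each is filled with short ads, and one long ad could displace some of the short ads in any one break. In equilibrium the short ads of every break should jointly just outbid the long ad. When they outbid it comfortably, none of them is pivotal, and each is told that it could have won with a bid of zero. When several breaks fall short, the long ad takes only the cheapest, and the ads in the other breaks may again be told zero. Individual feedback is therefore informative only in a narrow window, which must be found for each break.

**Our contributions.** By an equilibrium we mean a bidder-optimal core point, played as a profile of profit targets. The table gives the worst-case number of rounds needed to approach one. It assumes a small constant accuracy and maximum values within a polynomial factor of each other.

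| Information behind the feedback in each round | Rounds | Reference |
|---|---|---|
| Winners and revenue only | $\tilde\Theta(n)$ | Niazadeh et al. (2022); Remark 2 |
| VCG discounts and raises | $\tilde\Theta(\sqrt n)$ | Theorem 2 |
| Coalitions of at most $k$ bidders | $\tilde\Theta(\sqrt{n/k})$ | Theorem 2 |
| One polynomial batch of allocation problems | $\tilde\Theta(n^{1/3})$ | Theorem 3 |
| Core policy, under the LSZ dynamics from any start | $O(\log n)$ | Theorem 1 |

We first prove that the LSZ dynamics reach an exactly efficient allocation under both core and bicore feedback, for arbitrary valuations and tie-breaking. Under core feedback they also reach a neighborhood of the minimum-revenue core. Under bicore feedback they can stay far from every equilibrium.

Our main result gives the trade-off between coalition size and time. Its lower bound allows randomization, unlimited computation, and bidders who pool their values and observations. It therefore separates VCG feedback from core feedback exponentially, and no bidding algorithm can close the gap.

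Our last result allows large coalitions but limits the number of allocation problems. It also determines the parallel complexity of computing approximately bidder-optimal core payments from a winner determination oracle.

**Incentives.** As in LSZ, agents follow the feedback, and we make no claim that doing so is optimal in the repeated game. The policies in Theorems 2 and 3 begin by asking for truthful bids, and the one in Theorem 2 sometimes retracts a discount. The lower bounds need no assumption on how agents respond to feedback.

**Related Work.** Bernheim and Whinston (1986) connected the core with equilibria of first-price menu auctions. The ascending proxy auction of Ausubel and Milgrom (2002) reaches the core through small bid increments. Hoy, Jain and Wilkens (2013) obtain convergence of profit-target bidding from behavioral axioms. Abernethy, Lahaie and Telgarsky (2016) bound the rate of price discovery in iterative auctions. Deng et al. (2022) and Ahunbay, Zheng and Lin (2026) analyze learning in single-item first-price auctions. Round lower bounds such as that of Assadi (2017) concern finding a good allocation from short messages. In our setting one round of truthful bids gives the allocation, and the difficulty lies in the payments.

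The closest algorithmic work is by Niazadeh et al. (2022). They find an approximately bidder-optimal core point with $\tilde O(n)$ sequential calls to a winner determination oracle, giving a guarantee that constraint generation (Day and Raghavan, 2007) lacks. We know of no earlier sublinear bound on the number of rounds. We use their membership test and their method of bisecting along a ray.

The balance in Theorem 2(a), between taking a long step and eliminating many agents, is modeled on the parallel search algorithm of Karp, Upfal and Wigderson (1988). The hidden partition in Theorem 3(b) adapts their lower bound; see also Nemirovski (1994). Simulating an oracle by yes/no tests, as in Theorem 2(b), is a device used by Braun, Guzmán and Pokutta (2017). Theorem 3(a) calls the convex optimization method of Chakrabarty et al. (2023), in the logarithmic coordinates that are standard for proportional fairness (e.g., Criado, Martínez-Rubio and Pokutta, 2022).

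**Outline.** Section 2 gives the model, and Section 3 analyzes the LSZ dynamics. Section 4 proves the main result. Section 5 treats batches of allocation problems, with one proof deferred to the appendix. Section 6 concludes.

## 2 Model and Preliminaries

A seller chooses an allocation from a finite set $\mathcal X$. There is a set $N$ of $n\ge2$ agents. Agent $i$ has a valuation $v_i:\mathcal X\to\mathbb R_+$ and *wins* in $x$ if $v_i(x)>0$. Let $\bar v_i=\max_x v_i(x)$, and assume values are scaled so that $1\le\bar v_i\le\Lambda$. We fix an accuracy $\epsilon\in(0,1/2]$ and write
$$\ell=\ln(n\Lambda/\epsilon).$$
For a vector $z$, let $z(S)=\sum_{i\in S}z_i$.

The same first-price auction is held in every round. An agent with *profit target* $\rho_i\ge0$ bids $b_i(x)=(v_i(x)-\rho_i)^+$. An allocation is *optimal* if it maximizes the total bid, and *efficient* if it maximizes the total value. The seller selects an optimal allocation and charges the bids.

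**Feedback.** For disjoint $S,T\subseteq N$, let
$$V_\rho(N\setminus S,T)=\max\Big\{\sum_{i\notin S}b_i(x):\text{ every } i\in T\text{ wins in }x\Big\},$$
with $\max\emptyset=-\infty$. The bicore consists of the discounts $\pi\ge0$ and raises $\mu\ge0$ such that
$$\pi(S)+\mu(T)\le V_\rho(N,\emptyset)-V_\rho(N\setminus S,T)\qquad\text{for all disjoint }S,T.\tag{1}$$
The *bicore policy* maximizes $\pi(N)+\mu(N)$ subject to (1). The *core policy* keeps only the constraints in which $S$ or $T$ is empty. The *VCG policy* keeps only those with $|S|+|T|=1$. We write $\Delta_\rho(S)$ for the right side of (1) when $T=\emptyset$. Thus $\Delta_\rho(\{i\})$ is agent $i$'s VCG discount.

**Equilibrium.** Let $w(S)=\max_x\sum_{i\in S}v_i(x)$ and $m(S)=w(N)-w(N\setminus S)$. The core with respect to the true values is
$$\mathcal C=\{\rho\ge0:\rho(S)\le m(S)\text{ for all }S\subseteq N\}.$$
Its coordinatewise maximal points, used as profit targets, are Nash equilibria when ties favor an efficient allocation (Bernheim and Whinston, 1986; Milgrom, 2004, Chapter 8). We reserve the word *equilibrium* for these points.

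**Definition 1.** A profile $\rho$ is an *$\epsilon$-equilibrium* if some equilibrium $\sigma$ satisfies $|\rho_i-\sigma_i|\le\epsilon\bar v_i$ for all $i$. Agent $i$ is *active* at $\rho\in\mathcal C$ if $\rho+\epsilon e_i\in\mathcal C$, where $e_i$ is the unit vector. A point of $\mathcal C$ with no active agent is *$\epsilon$-bidder-optimal*.

An $\epsilon$-bidder-optimal point is an $\epsilon$-equilibrium: take any maximal $\sigma\ge\rho$. In Theorems 2 and 3, the upper bounds attain the stronger notion and the lower bounds apply to the weaker one.

**The core gap.** Define
$$G(\rho)=\max_{D\subseteq N}\,[\rho(D)-m(D)].$$
On $\mathbb R^N_+$ this function is convex, nondecreasing and nonnegative, and it vanishes exactly on $\mathcal C$. We have $V_\rho(N\setminus S,\emptyset)=\max_{A\subseteq N\setminus S}[w(A)-\rho(A)]$. Substituting $D=N\setminus A$ gives
$$V_\rho(N,\emptyset)=w(N)-\rho(N)+G(\rho),\tag{2}$$
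$$\Delta_\rho(S)=G(\rho)+\min_{D\supseteq S}\,[m(D)-\rho(D)].\tag{3}$$
Once $w(N)$ is known, (2) shows that the revenue at $\rho$ reveals whether $\rho\in\mathcal C$. We call this the *membership test*. By (3), agent $i$ is active at $\rho\in\mathcal C$ exactly when $\Delta_\rho(\{i\})\ge\epsilon$.

**Lemma 1.** *Let $\rho,\pi\ge0$.*

*(a) We have $\pi(S)\le\Delta_\rho(S)$ for all $S$ if and only if $G(\rho+\pi)=G(\rho)$.*

*(b) Let $x$ be optimal at $\rho$, and let $D=\{i:v_i(x)<\rho_i\}$. Then $G(\rho)=\rho(D)-m(D)$. If $D=\emptyset$, then $x$ is efficient.*

*Proof.* (a) By (3), the constraints say that $\pi(S)+\rho(D)-m(D)\le G(\rho)$ whenever $S\subseteq D$. The strongest case is $S=D$, so they say that $G(\rho+\pi)\le G(\rho)$. The reverse inequality holds by monotonicity.

(b) We have
$$V_\rho(N,\emptyset)=\sum_{i\notin D}(v_i(x)-\rho_i)\le w(N\setminus D)-\rho(N\setminus D)\le V_\rho(N,\emptyset).$$
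Equality holds throughout. Together with (2), this gives both claims. ∎

**Restricted policies.** A general policy sends each agent one signed scalar per round, which the agent adds to its target. In effect it chooses the targets, and we let it choose the initial ones too. It may use memory and randomization. It knows $n$, $\Lambda$ and $\epsilon$, and learns about the instance only through the following observations.

**Definition 2.** A policy has *order $k$* if in each round it observes the set of winners and all values $V_\rho(N\setminus S,T)$ with $|S|+|T|\le k$, at the current targets $\rho$.

A policy has *width $p$* if in each round it poses at most $p$ allocation problems, including the auction itself, all chosen before any is answered. A problem specifies arbitrary targets $\rho'$ and arbitrary disjoint $S,T$. Its answer is $V_{\rho'}(N\setminus S,T)$ and the set of winners in a maximizer.

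Any collection of bidding algorithms driven by VCG feedback can be simulated by an order-1 policy that is also told the agents' values. Our lower bounds allow this extra knowledge.

## 3 Bidding Dynamics and the Core

In the LSZ dynamics, each agent applies its feedback and then raises its bid by a small increment. As in their simulations, we take increments proportional to values. From arbitrary $\rho^0_i\in[0,\bar v_i]$, the targets evolve by
$$\rho_i^{t+1}=\big(\rho_i^t+\pi_i^t-\mu_i^t-\epsilon\bar v_i\big)^+.\tag{4}$$
This combines their rules for winners, who receive no raise, and losers, who receive no discount.

**Theorem 1.** *Suppose that in every round $\pi^t,\mu^t\ge0$ and $\pi^t(S)\le\Delta_{\rho^t}(S)$ for all $S$, as under the core and bicore policies. Let $t_0=\lceil\ell/\epsilon\rceil+1$. The following hold for every $t\ge t_0$, however ties are broken.*

*(a) We have $\rho^t\in\mathcal C$, and every optimal allocation at $\rho^t$ is efficient.*

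*(b) Under the core policy, $\sigma^t=\rho^t+\pi^t$ is an equilibrium and $\rho^{t+1}=(\sigma^t-\epsilon\bar v)^+$, so $\rho^{t+1}$ is an $\epsilon$-equilibrium. The revenue at $\sigma^t$ exceeds the minimum revenue over $\mathcal C$ by at most $(1-\epsilon)^{t-t_0}w(N)$.*

The idea is that core discounts leave the gap unchanged, raises cannot increase it, and the increments contract it.

*Proof.* (a) Put $\sigma^t=\rho^t+\pi^t$ for all $t$. By Lemma 1(a), $G(\sigma^t)=G(\rho^t)$. A VCG discount is at most the agent's largest bid, so by induction $\sigma^t\le\bar v$. Hence
$$\rho^{t+1}\le(\sigma^t-\epsilon\bar v)^+\le(1-\epsilon)\sigma^t.$$
Monotonicity, convexity and $G(0)=0$ now give $G(\rho^{t+1})\le(1-\epsilon)G(\rho^t)$. Since $G(\rho^0)\le n\Lambda$, we have $G(\rho^t)<\epsilon$ for all $t\ge t_0-1$.

Fix such a $t$ and an optimal allocation at $\rho^{t+1}$, and define $D$ as in Lemma 1(b). Each $i\in D$ has $\rho^{t+1}_i>0$, so $\sigma_i^t\ge\rho_i^{t+1}+\epsilon$ by (4). Therefore
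$$\epsilon>G(\sigma^t)\ge\sigma^t(D)-m(D)\ge G(\rho^{t+1})+\epsilon|D|.$$
Thus $D=\emptyset$, and Lemma 1(b) gives the claim.

(b) Let $t\ge t_0$. By Lemma 1(a), $\sigma^t$ maximizes $\sigma(N)$ over $\{\sigma\in\mathcal C:\sigma\ge\rho^t\}$, so it is maximal in $\mathcal C$. The selected allocation $x$ is efficient, so $\sigma_i^t\le m(\{i\})\le v_i(x)$. Any agent with $\sigma^t_i>0$ therefore wins in $x$, and (1) forces $\mu_i^t=0$. This proves the formula for $\rho^{t+1}$.

Let $\sigma^*$ maximize $\sigma(N)$ over $\mathcal C$. The point $(1-\epsilon)\sigma^t+\epsilon\sigma^*$ lies in $\mathcal C$ and dominates $\rho^{t+1}$. Hence
$$\sigma^*(N)-\sigma^{t+1}(N)\le(1-\epsilon)\big(\sigma^*(N)-\sigma^t(N)\big).$$
By (2), the revenue at $\sigma\in\mathcal C$ is $w(N)-\sigma(N)$, and the bound follows. ∎

**Example 1** *(Single-item auction).* Part (b) fails for the bicore policy. Take one item and $n\ge3$ agents. If the highest bid is tied, all discounts are zero. If agent 1 is the unique highest bidder, the remaining constraints are $\pi_1+\mu_i\le b_1-b_i$ for $i\ne1$. Each unit of discount then costs $n-1$ units of raises, so the policy sets $\pi_1=0$. No agent ever receives a discount, and after $\lceil1/\epsilon\rceil$ rounds the winner pays its full value. The equilibrium price is the second-highest value.

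## 4 Small Coalitions and VCG

We now state our main result.

**Theorem 2.** *Let $1\le k\le n$.*

*(a) There is a deterministic order-$k$ policy that, on every instance, reaches an $\epsilon$-bidder-optimal point within $O(\ell\sqrt{n/k})$ rounds and stays there.*

*(b) If $n/k$ exceeds an absolute constant, then for every randomized order-$k$ policy there is an instance with $\Lambda\le n$ on which, with probability at least $2/3$, none of the first $\Omega(\sqrt{n/k})$ rounds is a $\frac1{100}$-equilibrium. In this instance each agent has a single value for winning. The bound holds even if the policy knows these values and dictates arbitrary nonnegative bids for winning.*

### 4.1 Damped Discounts

The policy computes the best discounts permitted by the small coalitions and tries a fraction of them. If the trial leaves the core, a large coalition must be responsible, and all its members can be made inactive at once.

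For $\rho\in\mathcal C$, let $P(\rho)$ be the set of $\pi\ge0$ that are supported on the active agents and satisfy $\pi(S)\le\Delta_\rho(S)$ for all $|S|\le k$. Let $q=\lceil\sqrt{n/k}\,\rceil$. The policy first plays $\rho=0$, which reveals $w(N)$. While some agent is active, it runs the following phase.

1. Choose $\pi\in P(\rho)$ maximizing $\pi(N)$, and play $\rho+\pi/q$.
2. If this point is in $\mathcal C$, set $\alpha=1/q$ and call the phase *full*.
3. Otherwise call the phase *blocked*. By bisection, playing one point per round, find $0\le\alpha<\alpha'\le1/q$ such that $\rho+\alpha\pi\in\mathcal C$, $\rho+\alpha'\pi\notin\mathcal C$ and $\alpha'-\alpha\le\epsilon/(n\Lambda)$.
4. Replace $\rho$ by $\rho+\alpha\pi$.

The new point has already been played, so its order-$k$ values are known. When no agent is active, the policy plays $\rho$ forever.

*Proof of Theorem 2(a).* Let $M(\rho)=\max\{\pi(N):\pi\in P(\rho)\}$. Then $M(\rho)\le n\Lambda$. If $i$ is active, then $\epsilon e_i\in P(\rho)$, because $\Delta_\rho$ is monotone under inclusion. So $M(\rho)\ge\epsilon$ at the start of every phase.

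Let $\rho'=\rho+\alpha\pi$ be the result of a phase. By (3),
$$\Delta_{\rho'}(S)\le\Delta_\rho(S)-\alpha\pi(S).$$
Inactive agents therefore stay inactive, and $\pi'\in P(\rho')$ implies $\pi'+\alpha\pi\in P(\rho)$. It follows that $M(\rho')\le(1-\alpha)M(\rho)$. There are thus at most $q\ell+1$ full phases, each taking one round.

In a blocked phase, some coalition $D$ satisfies
$$m(D)-\rho(D)<\alpha'\pi(D).\tag{5}$$
Suppose $D$ had at most $kq$ active members. Split them into at most $q$ sets of size at most $k$. Each such set $S$ has $\pi(S)\le\Delta_\rho(S)\le m(D)-\rho(D)$. Summing gives $\pi(D)/q\le m(D)-\rho(D)$, contrary to (5). So $D$ has more than $kq$ active members.

On the other hand, (5) implies
$$m(D)-\rho'(D)<(\alpha'-\alpha)\pi(D)\le\epsilon,$$
so no member of $D$ is active at $\rho'$. There are thus at most $n/(kq)\le q$ blocked phases, each taking $O(\ell)$ rounds. ∎

**Remark 1.** For $k=1$, an active agent's $\pi_i$ is its own VCG discount. The agents can then run the policy themselves, given their own minimum-bids-to-win and one public bit per round, the result of the membership test.

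### 4.2 Auctions with Several Pods

Our lower bounds use auctions in which several pods are sold together, as in Goetzendorff et al. (2015). There are $L$ pods and an integer $H\ge1$. Pod $j$ has its own set $B_j$ of $4H$ *short* ads, each of duration 1 and value 1. One *long* ad, of duration $4H$ and value $H$, can run once, in any pod. Pod $j$ has length $8H-c_j$, for an integer $c_j\in[2H,4H]$.

Thus all the short ads fit, but placing the long ad in pod $j$ displaces $c_j$ of them. An allocation is a feasible set of ads to show. To reach exactly $n$ agents, we add ads of value 1 that can always be shown. These play no further role.

Given scalar bids $b$, let $f_j^b(c)$ be the sum of the $c$ lowest bids in $B_j$. Both $f_j^b(c)$ and $f^b_j(c)/c$ are nondecreasing in $c$. The *cheapest pod* is the one minimizing the pair $(f^b_j(c_j),j)$ lexicographically. The long ad wins if its bid strictly exceeds $f_j^b(c_j)$ for that pod. It then displaces the $c_j$ lowest bidders there, with ties broken by index. All other ads are shown.

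The problem $V(N\setminus S,T)$ is solved in the same way. Replace the bids of the short ads by *displacement costs* $a_i$, equal to $0$ for $i\in S$, to $\infty$ for $i\in T$, and to $b_i$ otherwise. The long ad is excluded if it is in $S$ and forced in if it is in $T$. Given $b$, $S$ and $T$, the answer depends only on $B_j$ and $c_j$ for the cheapest pod $j$ under $a$.

Say that an integer $c\in[2H,4H]$ *fits* pod $j$ if $|f_j^b(c)-H|\le c/100$.

**Lemma 2.** *At a $\frac1{100}$-equilibrium, $c_j$ fits pod $j$ for every $j$. Under any bids, two integers that fit the same pod differ by at most $0.32H$.*

*Proof.* Since $c_j>H$, the efficient allocation shows every ad except the long one. Let $\beta_i=1-\sigma_i$ for the ads of value 1. Then $\sigma\in\mathcal C$ exactly when the long ad has target $0$, every $\beta_i$ is in $[0,1]$, and $f_j^\beta(c_j)\ge H$ for all $j$. If the last inequality is strict for some $j$, a positive bid in $B_j$ can be lowered. So $f_j^\beta(c_j)=H$ at every equilibrium. Changing each bid by at most $1/100$ changes this sum by at most $c_j/100$.

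If $c<c'$ both fit pod $j$, then
$$\frac Hc-\frac1{100}\le\frac{f^b_j(c)}c\le\frac{f^b_j(c')}{c'}\le\frac H{c'}+\frac1{100}.$$
Hence $c'-c\le cc'/(50H)\le0.32H$. ∎

### 4.3 The Lower Bound

We hide each of $L$ pod lengths among $L$ possibilities, and show that one round is worth only $O(L)$ guesses.

*Proof of Theorem 2(b).* Let $L$ be the largest even integer with $4kL^2+1\le n$, and set $H=kL$. Let
$$c_j=2k(L+h_j),$$
where the $h_j$ are independent and uniform on $\{0,\dots,L-1\}$. The policy knows everything except the $h_j$. By averaging, it suffices to prove the probability bound for deterministic policies on this distribution.

*Simulating a round.* If $|S|+|T|\le k$, the costs $a$ differ from the bids $b$ in at most $k$ entries. Every $c$ entries include at least $c-k$ unchanged ones, and the $c+k$ lowest bids include at least $c$ unchanged ones. Hence
$$f_j^b(c_j-k)\le f_j^a(c_j)\le f_j^b(c_j+k).$$
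For $-1\le h\le L-1$, define the lexicographically ordered keys
$$u_j(h)=\big(f_j^b(2k(L+h)+k),\;j\big).$$
They are nondecreasing in $h$, and the inequalities become
$$u_j(h_j-1)\le\big(f_j^a(c_j),j\big)\le u_j(h_j).\tag{6}$$

Across rounds, we maintain for each *unresolved* pod a floor $\lambda_j\le h_j$. Initially all pods are unresolved and all floors are zero. A *test* of pod $j$ asks whether $h_j=\lambda_j$. If so, the pod becomes resolved. If not, $\lambda_j$ increases by one. Once a round's bids are chosen, and provided some pod is unresolved, we do the following.

1. Repeatedly test the unresolved pod with the smallest key $u_j(\lambda_j)$, until some pod $j^*$ is resolved.
2. Test every remaining unresolved pod once.

After step 1, each unresolved $j$ has $u_j(\lambda_j)>u_{j^*}(h_{j^*})$. If it is still unresolved after step 2, then $h_j-1$ is at least that floor, so
$$u_j(h_j-1)>u_{j^*}(h_{j^*}).$$
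By (6), no unresolved pod is cheapest for any pair $S,T$ with $|S|+|T|\le k$. The round's observations are therefore determined by the bids and the resolved pods.

By induction, the bids in each round are a function of earlier test results. Each test is chosen from earlier results and concerns a single $h_j$. So, conditional on the results, the unresolved $h_j$ are independent and uniform on $\{\lambda_j,\dots,L-1\}$.

*Counting tests.* Each test succeeds with conditional probability at least $1/L$. Step 1 thus uses at most $L$ tests in expectation, and step 2 uses at most $L$. Let $\tau=\lfloor L/200\rfloor$. By Markov's inequality, with probability at least $0.84$ the first $\tau$ rounds use at most $L^2/16$ tests. By Hoeffding's inequality, with probability at least $1-e^{-L/8}$ at least $L/4$ pods have $h_j\ge L/2$.

Call a pod *open* if it is unresolved and $\lambda_j\le L/2$. A pod with $h_j\ge L/2$ stays open until it has been tested more than $L/2$ times. When both events above hold, at least $L/8$ pods are therefore open throughout the first $\tau$ rounds.

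*Reaching equilibrium.* Condition on any history with at least $L/8$ open pods. This fixes the next bids. Each open pod has at least $L/2$ equally likely values of $c_j$, spaced $2k$ apart. By Lemma 2, at most $0.16L+1\le L/4$ of them fit, for $L\ge12$. The next round is thus a $\frac1{100}$-equilibrium with probability at most $2^{-L/8}$.

Altogether, the probability of such an equilibrium in the first $\tau$ rounds is at most
$$0.16+e^{-L/8}+\tau2^{-L/8}.$$
This is below $1/3$ for large $L$, and $\tau=\Omega(\sqrt{n/k})$. ∎

**Remark 2.** For order 0 the same argument gives $\Omega(n)$ rounds. Take $H=1$, $L=\lfloor(n-1)/4\rfloor$, and independent $c_j$ uniform on $\{2,4\}$. Use only step 1, with the key $(f_j^b(c),j)$ for the smallest $c$ still possible in pod $j$. This identifies the cheapest unresolved pod with at most two tests in expectation. With probability at least $0.8$, half the pods are still untested after $L/20$ rounds. In each of them, at most one of the two values fits.

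**Remark 3.** Our lower bounds also apply to efficient approximate Nash equilibria. Suppose no agent overbids, the efficient allocation is selected, and no agent can gain more than $\bar v_i/100$ by deviating. Then $f^b_j(c_j)\ge0.99H$, or the long ad would deviate. Also $f_j^b(c_j)\le H+0.01$, or the highest bidder in $B_j$, who would be bidding above $1/4$, could shade by more than $0.01$ and still win. So every $c_j$ fits, which is all that the proofs use.

## 5 Batches of Allocation Problems

A seller might use large coalitions but evaluate only polynomially many of them. Width-$p$ policies include this approach, and may also evaluate hypothetical bids.

**Theorem 3.** *(a) There is a randomized policy of width $\mathrm{poly}(n,\ell)$ that, on every instance and with probability at least $1-1/n$, reaches an $\epsilon$-bidder-optimal point within $n^{1/3}\ell^{O(1)}$ rounds. After learning $w(N)$ it uses only membership tests.*

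*(b) If $n/\ln(pn)$ exceeds an absolute constant, then for every randomized width-$p$ policy there is an instance with $\Lambda\le n$ on which, with probability at least $2/3$, none of the first $\Omega((n/\ln(pn))^{1/3})$ rounds is a $\frac1{100}$-equilibrium. As in Theorem 2(b), the policy may know the values for winning and dictate the bids.*

### 5.1 Proportionally Fair Discounts

For $\rho\in\mathcal C$ and nonempty $A\subseteq N$, define
$$\Gamma_A(z)=\Big(\prod_{i\in A}z_i\Big)^{1/|A|},\qquad \nu_A(\rho)=\max\{\Gamma_A(z):z\in\mathbb R^A_+,\ \rho+z\in\mathcal C\}.$$
We always have $\nu_A(\rho)\le\Lambda$. If all agents in $A$ are active, averaging the vectors $\epsilon e_i$ shows that $\nu_A(\rho)\ge\epsilon/n$.

**Lemma 3.** *Let $A\neq\emptyset$ be the active set at $\rho\in\mathcal C$, and let $\delta\in(0,1)$. In $n^{1/3}\ell^{O(1)}$ rounds of $\mathrm{poly}(n,\ell,1/\delta)$ membership tests, one can find $z\in\mathbb R_+^A$ with $\rho+z\in\mathcal C$ such that, with probability at least $1-\delta$,*
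$$\Gamma_A(z)\ge e^{-1/5}\nu_A(\rho).$$

The proof is in the appendix. The guarantee is only a constant factor, and only on average over the agents. We show that a few repetitions nevertheless give high accuracy for every agent.

*Proof of Theorem 3(a).* Start at $\rho=0$. In each stage, find the active set $A$ with one round of tests, apply Lemma 3, and replace $\rho$ by $\rho+z$. Stop when $A$ is empty. The active sets decrease under inclusion.

We claim that in a successful stage, every $A'\subseteq A$ with $|A'|\ge|A|/2$ satisfies
$$\nu_{A'}(\rho+z)\le\tfrac12\,\nu_{A'}(\rho).\tag{7}$$
Let $z'\in\mathbb R_+^{A'}$ satisfy $\rho+z+z'\in\mathcal C$. Then $\Gamma_A(z+z')\le e^{1/5}\Gamma_A(z)$. The coordinates outside $A'$ cancel, leaving
$$\Gamma_{A'}(z+z')\le e^{2/5}\,\Gamma_{A'}(z).$$
The geometric mean is concave and homogeneous, hence superadditive. Therefore
$$\Gamma_{A'}(z')\le(e^{2/5}-1)\,\Gamma_{A'}(z)\le\tfrac12\,\nu_{A'}(\rho),$$
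where the last step uses that $\mathcal C$ is closed downward. This proves (7).

Suppose that after $r$ consecutive successful stages, the active set $A'$ still has at least half the size it had before them. Then (7) applies to $A'$ in each of these stages, so $\epsilon/n\le2^{-r}\Lambda$. The active set thus halves every $O(\ell)$ stages, and it is empty after $O(\ell^2)$ stages. Taking $\delta$ to be a small constant times $1/(n\ell^2)$ completes the proof. ∎

### 5.2 The Lower Bound

This time the pod lengths are known, and we hide which short ads belong to which pod.

*Proof of Theorem 3(b).* Put $d=2L\lceil\ln(6pn^2)\rceil$, where $L$ is the largest even integer for which $4dL^2+1\le n$. Then $L=\Theta((n/\ln(pn))^{1/3})$, and we may assume $L\ge6$. Use the auctions of Section 4.2 with
$$H=dL,\qquad c_j=2d(L+j-1),$$
and a uniformly random partition of the short ads into $B_1,\dots,B_L$. Again it suffices to consider deterministic policies.

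Consider an *ideal run* of $L/2$ rounds, in which round $t$ is answered as if the long ad could use only pods $1,\dots,t$. The problems posed in round $t$ then depend only on $B_1,\dots,B_{t-1}$. Condition on these sets. Fix one of the problems, with costs $a$, and sort the remaining short ads by cost and then by index.

For $j\ge t$, the number of members of $B_j$ in a given prefix of this order is hypergeometric, with a mean that does not depend on $j$. By Hoeffding's (1963) inequality for sampling without replacement, it differs from its mean by more than $d$ with probability at most
$$2e^{-2d^2/(4H)}\le\frac1{3pn^2}.$$
There are at most $pn^2$ choices of round, problem, prefix and pod. So with probability at least $2/3$ no such deviation occurs. Assume this event.

In round $t$, the counts of any two pods $j,j'\ge t$ differ by at most $2d$ on every prefix. The $(r+2d)$-th lowest cost in $B_{j'}$ is therefore at least the $r$-th lowest cost in $B_j$. Summing over $r$ gives
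$$f^a_{j'}(c)\ge f_j^a(c-2d)\qquad(2d\le c\le4H).\tag{8}$$
For $j'>t$ we have $c_{j'}-2d\ge c_t$, so $f^a_{j'}(c_{j'})\ge f^a_t(c_t)$. No pod after $t$ is cheapest, and by induction the real run coincides with the ideal run.

Now apply (8) to the bids $b$ played in any of these rounds, with $j'=L$ and $j=L/2+1$. Since $c_L=4H-2d$ and $c_j=3H$,
$$f_L^b(c_L)\ge f_j^b(4H-4d)\ge\frac{4H-4d}{3H}\,f_j^b(c_j)\ge\frac{10}9\,f_j^b(c_j).$$
At a $\frac1{100}$-equilibrium, Lemma 2 would give $f_L^b(c_L)\le1.04H$ and $f^b_j(c_j)\ge0.97H$. These bounds contradict the last display. ∎

## 6 Conclusion

Feedback policies that look alike with a handful of bidders separate sharply as the market grows. For constant accuracy and polynomially related values, core feedback brings the LSZ dynamics near equilibrium in logarithmically many rounds. Restricting feedback to coalitions of size $k$ costs $\tilde\Theta(\sqrt{n/k})$ rounds. Restricting it to one polynomial batch of allocation problems costs $\tilde\Theta(n^{1/3})$ rounds.

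Our lower bounds are worst-case statements about several pods, and they treat the allocation solver as a black box. A single pod, or a method that exploits the constraints directly, may allow faster convergence. We also leave open whether bidders can attain $\tilde O(\sqrt n)$ rounds from their own VCG feedback without the public bit of Remark 1.

## Appendix: Proof of Lemma 3

We use the following result, stated with constant success probability. Here $\tilde O$ hides factors polylogarithmic in the dimension and in its argument.

**Theorem** (Chakrabarty et al., 2023, Theorem 2.2). *Let $\phi:\mathbb R^a\to\mathbb R$ be convex and $K$-Lipschitz in the maximum norm, with a minimizer of Euclidean norm at most $R$. Suppose a stochastic oracle returns $g(y)$ with $\mathbb E g(y)\in\partial\phi(y)$ and $\mathbb E\|g(y)\|_2^2\le s^2$. A randomized algorithm finds, with probability at least $1/2$, a point of value at most $\min\phi+\gamma$, using $\tilde O((KR/\gamma)^{2/3})$ rounds and $\tilde O((sR/\gamma)^2)$ queries.*

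*Logarithmic coordinates.* Let $a=|A|$. For $y\in\mathbb R^A$, write $y_{\max}$ and $y_{\rm avg}$ for the largest and the average coordinate. Define
$$F(y)=\max_{D:\,D\cap A\ne\emptyset}\ \ln\frac{\sum_{i\in D\cap A}e^{y_i}}{m(D)-\rho(D)}.$$
Every denominator is at least $\epsilon$, since the agents in $A$ are active. For singletons it is at most $\Lambda$. Hence
$$y_{\max}-\ln\Lambda\le F(y)\le y_{\max}+\ln(n/\epsilon).\tag{9}$$
The function $F$ is convex and nondecreasing, and $F(y+t\mathbf 1)=F(y)+t$. It is therefore 1-Lipschitz in the maximum norm.

We have $F(y)\le t$ exactly when $\rho+(e^{y_i-t})_{i\in A}\in\mathcal C$. By (9), one round of $O(1+\ell/\eta)$ membership tests thus evaluates $F(y)$ from above to accuracy $\eta$. The same equivalence shows that $\psi(y)=F(y)-y_{\rm avg}$ has minimum $-\ln\nu_A(\rho)$.

*Smoothing.* Let $u$ be uniform on $[-h,h]^A$ with $h=1/40$, and put $\phi(y)=\mathbb E\,\psi(y+u)$. Then $\phi$ is convex, differentiable and 2-Lipschitz in the maximum norm, and $\psi\le\phi\le\psi+1/20$. It is unchanged by adding multiples of $\mathbf 1$, and (9) gives $\phi(y)\ge y_{\max}-y_{\rm avg}-\ln\Lambda$. So it has a minimizer $y^*$ with $y^*_{\max}=0$.

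Wherever $F$ is differentiable, its gradient is that of a maximizing term. By (9),
$$\partial_iF(y)\le\frac{e^{y_i-F(y)}}{\epsilon}\le\frac\Lambda\epsilon\,e^{y_i-y_{\max}}.$$
The condition $\nabla\phi(y^*)=0$ now gives $1/a\le(\Lambda/\epsilon)e^{y_i^*+2h}$. Thus $-\ell-1\le y^*_i\le0$, and we may take $R=\sqrt n(\ell+1)$.

*The oracle.* Given $y$, draw $u$. Let $u^{i,\pm}$ be $u$ with its $i$-th coordinate replaced by $\pm h$, and put
$$\theta_i=\frac{F(y+u^{i,+})-F(y+u^{i,-})}{2h}\in[0,1].$$
Draw $U_i$ uniformly from $[0,1]$ and return $g_i=\mathbf 1[U_i\le\theta_i]-1/a$. Then $\mathbb Eg=\nabla\phi(y)$ and $\|g\|_2^2\le n$.

Run $\lceil\log_2(2/\delta)\rceil$ independent copies of the cited algorithm in parallel, with $\gamma=1/20$. They use $n^{1/3}\ell^{O(1)}$ rounds and $Q=\mathrm{poly}(n,\ell,1/\delta)$ queries in total. With probability at least $1-\delta/2$, some output satisfies $\psi(y)\le\min\psi+1/10$.

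We cannot compute $\theta_i$ exactly, but one round of polynomially many tests computes it to within $\delta/(2nQ)$. Using the same $U_i$, the approximate and exact oracles disagree in a given coordinate of a given query with at most that probability. The two executions are therefore identical with probability at least $1-\delta/2$.

*The discounts.* For each output $y$, compute $\hat F(y)\in[F(y),F(y)+1/20]$. Choose the output minimizing $\hat F(y)-y_{\rm avg}$, and set $z_i=e^{y_i-\hat F(y)}$. Then $\rho+z\in\mathcal C$. With probability at least $1-\delta$,
$$\ln\Gamma_A(z)=y_{\rm avg}-\hat F(y)\ge\ln\nu_A(\rho)-\tfrac3{20}.$$
This proves the lemma. ∎
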